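# Safe Step Lengths for Hybrid Value Estimation in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid value estimation trains a critic that follows the logged data for $H$ steps before it bootstraps. We ask when the policy extracted from such a critic is guaranteed to be at least as good as the behavior policy. We answer this for every distribution of step lengths and every ratio, KL or total variation constraint on the actor. Improvement holds in all MDPs exactly when a scalar recursion, driven by the renewal sequence of the step lengths, stays nonnegative. Otherwise the worst-case loss approaches the entire range of values as the discount tends to one, even with unlimited data and an exact model. No KL constraint of positive radius makes a bounded multi-step critic safe, but a floor on the policy ratio can. For the mixture of data and model backups used by MOHVE, the largest safe deviation has order $H^{-3}$, with an explicit constant. Truncated geometric step lengths allow order $H^{-1}$ and are exactly optimal among distributions with the same weight on the longest step.

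## 1 Introduction

An offline reinforcement learning (RL) algorithm is expected to do no worse than the policy that produced its data. Classical policy improvement gives this guarantee when the critic evaluates either the behavior policy or the learned policy. Many practical critics evaluate neither, because they follow the data for several steps before bootstrapping with the learned policy [2, 3]. Jin, Liu, Jiang and Yu [1] combine such a target with a learned model in Hybrid Value Estimation (HVE). They choose the step length $H$ by minimizing a bound on the estimation error.

However, an error bound does not say whether the resulting policy improves on the data. Their offline algorithm, MOHVE, has three safeguards: it mixes in one-step model backups, reweights logged rewards, and keeps the actor in a KL ball. This suggests a question. *Which step lengths, under which constraints on the actor, guarantee improvement over the behavior policy?*

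The difficulty is one of timing. The critic assumes that the actor decides only at bootstrap times, whereas the deployed actor decides at every step. The actor may therefore pay to move a future decision onto a bootstrap time, although this gains nothing in the environment. Mixing two step lengths, as MOHVE does, turns the bootstrap times into a renewal process.

We show that the probabilities of this process determine the answer. The table lists the main consequences for an actor constrained by $\pi\ge\ell\pi_\beta$ with $\ell<1$. A KL constraint behaves like $\ell=0$.

| Step lengths | Improvement is guaranteed |
|---|---|
| Fixed $H\ge1$ | for no $\ell$ |
| $H$-step data backups mixed with model backups | for large $H$, iff $1-\ell$ is at most a threshold of order $H^{-3}$ |
| Geometric with parameter $\lambda$, truncated at any $H\ge1$ | iff $\ell\ge\lambda$ |
| Any mixture of untruncated geometric distributions | for every $\ell$ |

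## 2 Background and Related Work

We consider finite MDPs with transition kernel $T$, rewards in $[0,R_{\max}]$ and discount $\gamma\in(0,1)$. Put $V_{\max}=R_{\max}/(1-\gamma)$. The behavior policy $\pi_\beta$ is Markov and gives positive probability to every available action. A policy $\pi$ has state kernel $P_\pi$, Bellman operator $\mathcal B^\pi V=r_\pi+\gamma P_\pi V$, value $V^\pi$ and return $J(\pi)$. The index $\beta$ abbreviates $\pi_\beta$. We write $\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a)$, and inequalities between functions are pointwise.

**Hybrid value estimation.** The data target of [1, Eq. (4)] is
$$\sum_{t=0}^H\rho_{1:t}\gamma^tr(s_t,a_t)+\gamma^{H+1}\langle\pi,Q\rangle(s_{H+1}),\tag{1}$$
where $\rho_{1:t}$ is the cumulative importance ratio, clipped to $[1-\epsilon,1+\epsilon]$. The bootstrap term is unweighted, so $s_{H+1}$ is reached under the behavior policy. MOHVE fits one network to both this target and a one-step model target.

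**Uncorrected multi-step critics.** Rowland et al. [4] identify the fixed point of the uncorrected $n$-step backup as the value of a periodic policy. Peng's Q($\lambda$) [5] uses geometric step lengths. Kozuno et al. [6] prove that it converges to the value of the best policy of the form $\lambda\pi_\beta+(1-\lambda)\pi$, which implies improvement over $\pi_\beta$. Kim and Oh [7] build a conservative offline algorithm with an improvement guarantee on this operator. These are the closest earlier results, and they concern one family of unbounded step lengths. Implementations truncate the return; see [6, 8]. Other recent work changes the target to limit its bias [9, 10]. We know of no earlier characterization of the step lengths that guarantee improvement.

**Policy improvement.** Mixing the new policy with the old one goes back to Kakade and Langford [11]. Brandfonbrener et al. [12] obtain offline guarantees by evaluating only the behavior policy. Efroni et al. [13] find an exact step-size threshold for improvement by multi-step *lookahead*. Their setting requires sufficiently large policy updates, while ours requires small ones. The example in Sec. 5 resembles procrastination under time-inconsistent planning [14].

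## 3 Characterizing Safe Step Lengths by a Renewal Recursion

Let $\mu=(\mu_h)_{h\ge0}$ be a distribution of step lengths, and define
$$\mathcal H^\pi Q(s,a)=\sum_{h\ge0}\mu_h\,\mathbb E_{\pi_\beta}\Big[\sum_{t=0}^h\gamma^tr(s_t,a_t)+\gamma^{h+1}\langle\pi,Q\rangle(s_{h+1})\,\Big|\,s_0=s,\,a_0=a\Big].\tag{2}$$
With an exact model, a model backup is the term $h=0$. Remark 3 treats reward weights and model error.

The actor is restricted at every state to a *trust region* of one of two kinds.

- A band $\ell\pi_\beta\le\pi\le c\pi_\beta$, with $0\le\ell<1<c\le\infty$.
- A ball $D_{\rm KL}(\pi\|\pi_\beta)\le\delta$ or $D_{\rm TV}(\pi,\pi_\beta)\le\delta$, with $\delta>0$. For a ball we set $(\ell,c)=(0,\infty)$.

A *solution* is a pair $(Q,\pi)$ such that $Q=\mathcal H^\pi Q$ and $\pi$ maximizes $\langle\pi,Q\rangle$ over the trust region at every state. The corresponding operator is a $\gamma$-contraction, so solutions exist and $Q$ is unique. We call $\mu$ *safe* for the trust region if $V^\pi\ge V^\beta$ for every MDP with discount $\gamma$, every behavior policy and every solution.

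The *renewal sequence* of $\mu$ is
$$u_0=1,\qquad u_t=\sum_{h=0}^{t-1}\mu_hu_{t-1-h}.$$
Here $u_t$ is the probability that successive backups bootstrap at time $t$. Set $w_0=1$ and
$$w_t=\begin{cases}u_t+\ell\,(w_{t-1}-u_t)&\text{if }w_{t-1}\ge u_t,\\ u_t+c\,(w_{t-1}-u_t)&\text{otherwise.}\end{cases}\tag{3}$$
The second case gives $-\infty$ when $c=\infty$. The sequence $w_t$ is nonincreasing.

**Theorem 3.1.** *The distribution $\mu$ is safe if and only if $w_t\ge0$ for all $t$. In particular, safety does not depend on $\gamma$.*

The positive direction is quantitative and allows an inexact critic.

**Theorem 3.2.** *Suppose $w_t\ge0$ for all $t$. Let $Q$ be any function, and let $\pi$ be any policy in the trust region with $\xi:=\langle\pi-\pi_\beta,Q\rangle\ge0$. Then*
$$V^\pi-V^\beta\ \ge\ \sum_{t\ge0}w_t(\gamma P_\beta)^t\xi-\frac{2\|Q-\mathcal H^\pi Q\|_\infty}{1-\gamma}.$$

The negative direction holds in the strongest possible form, however narrowly the criterion fails.

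**Theorem 3.3.** *Suppose some $w_t$ is negative, and let $\eta>0$. For every $\gamma$ sufficiently close to one, there are an MDP and a behavior policy whose unique solution satisfies*
$$J(\pi_\beta)\ge(1-\eta)V_{\max},\qquad J(\pi)\le\eta V_{\max}.$$

**Remark 1.** Consider a gain available $t$ steps ahead. The critic credits the actor with the fraction $u_t$ of it, and $w_t$ is the worst-case fraction that the actor really obtains. If the remaining gain is underestimated, the actor can abandon it cheaply, which produces the factor $\ell$. If it is overestimated, the actor overpays for it, which produces the factor $c$.

**Remark 2.** Take the fixed step length $H=1$ and the band $[0.9,1.1]$. Then $u=(1,0,1,0,\dots)$ and $w_{2n}=11(0.99)^n-10$ until the sequence turns negative, which happens at $t=20$. A two-step return is thus unsafe even when no action probability may change by more than ten percent of its value.

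**Remark 3.** For bounded $\mu$, all our counterexamples remain valid with the reward weights of Eq. (1), clipped or not. In Thm. 3.2, clipped weights add at most $\epsilon R_{\max}\sum_hh\mu_h$ to the residual. Suppose the $h=0$ backup uses a model whose transitions are uniformly within total variation $\epsilon_m$ of $T$. For $0\le Q\le V_{\max}$, this adds at most $\mu_0\gamma\epsilon_mV_{\max}$.

## 4 Practical Choices of Step Length and Constraint

We now solve the recursion for (1) divergence constraints, (2) bounded step lengths, and (3) the mixture used by MOHVE. Write $S_k=\sum_{h\ge k}\mu_h$ and $S(z)=\sum_kS_kz^k$.

### 4.1 Divergence Constraints

**Corollary 4.1.** *For an unconstrained actor, and for a KL or total variation ball of any positive radius, $\mu$ is safe if and only if $u_0\ge u_1\ge u_2\ge\cdots$. In that case every solution is conservative: $Q\le Q^\pi$. Every mixture of geometric distributions is safe.*

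Shrinking a KL ball therefore makes no additional distribution safe. The reason is that any such ball lets the actor delete a sufficiently rare action.

### 4.2 Bounded Step Lengths

Suppose $\mu$ is supported on $\{0,\dots,H\}$, with $H\ge1$ and $\mu_H>0$. Define
$$\lambda_\mu=\max\{1/|z|:S(z)=0\}.$$

**Theorem 4.2.** *If $\mu$ is safe, then $\ell\ge\lambda_\mu\ge\mu_H^{1/H}$. For $\lambda\in(0,1)$, the truncated geometric distribution, given by $S_k=\lambda^k$ for $k\le H$, is safe if and only if $\ell\ge\lambda=\mu_H^{1/H}$.*

No bounded multi-step critic is safe with $\ell=0$, so neither a KL ball nor an upper bound on the ratio suffices. A fixed step length has $\mu_H=1$ and is never safe. Peng's Q($\lambda$) needs no constraint, yet truncating it at *any* depth $H\ge1$ forces the floor $\pi\ge\lambda\pi_\beta$.

### 4.3 Mixing Data and Model Backups

If the two losses of MOHVE use the same state-action distribution and the data target has weight $\alpha$, then $\mu_0=1-\alpha$ and $\mu_H=\alpha$.

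**Theorem 4.3.** *Fix $\alpha\in(0,1)$. For all sufficiently large $H$ and every $c>1$, this distribution is safe if and only if $\ell\ge\lambda_\mu$. Moreover, with $\pi=3.14\ldots$,*
$$1-\lambda_\mu=(1+o(1))\,\frac{2\pi^2(1-\alpha)}{\alpha^2H^3}\qquad(H\to\infty).$$

The exponent has a simple interpretation. Each data backup takes order $H$ steps, and the model backups between two of them shift the phase by a random amount of order one. Forgetting the phase takes order $H^2$ data backups, hence order $H^3$ steps.

## 5 Applications

**MOHVE.** The implementation in [1] constrains the average KL divergence, and its mixing weight varies with $(s,a)$. Neither feature prevents failure.

**Proposition 5.1.** *Let $H\ge1$ and $\alpha_0\in(0,1]$, and suppose $\Delta:=4(\gamma^{-H-1}-1)/\alpha_0^2\le1/2$. There is a deterministic MDP with $O(H)$ states, at most two actions per state and a uniform behavior policy, with the following property. Let $Q$ be a fixed point of any mixture of Eq. (1) and the exact one-step backup, with data weights $\alpha(s,a)\ge\alpha_0$. If the actor $\pi$ is greedy for $Q$, then*
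$$J(\pi)=0,\qquad J(\pi_\beta)=\frac{(1-\Delta)\gamma^{2H+1}}{2-\gamma}V_{\max}.$$

Every policy in this MDP is within KL divergence $\log2$ of $\pi_\beta$. The constraint is therefore inactive for the radii used in eleven of the twelve tasks of [1].

**A safe hybrid.** Keep the weight $\alpha$ on the longest step, but use truncated geometric step lengths with $\lambda=\alpha^{1/H}$. By Thm. 4.2, the safe deviation becomes $1-\alpha^{1/H}\sim\log(1/\alpha)/H$, and no distribution on $\{0,\dots,H\}$ with $\mu_H=\alpha$ allows more. For $H\ge2$ this critic uses *more* uncorrected data than the mixture in Sec. 4.3. Nevertheless its safe region is wider by a factor of order $H^2$.

**Corollary 5.2.** *Use this distribution with $\ell\ge\lambda$, and perform the $h=0$ backup in a model with uniform transition error $\epsilon_m$ and exact rewards. Let $d^\beta$ be the normalized discounted state distribution of $\pi_\beta$. Every solution satisfies*
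$$J(\pi)-J(\pi_\beta)\ge\frac{1-\lambda}{1-\gamma}\Big(\mathbb E_{s\sim d^\beta}\langle\pi-\pi_\beta,Q\rangle(s)-2\gamma\epsilon_mV_{\max}\Big).$$

## 6 Conclusion

The renewal sequence of a hybrid critic determines exactly which constraints on the actor guarantee improvement. For bounded step lengths, a floor on the policy ratio is necessary, and truncated geometric weights make that floor as low as possible. These are worst-case statements about population fixed points. We ran no experiments, and the results do not contradict the benchmark performance reported in [1]. A criterion for step lengths that depend on the state remains open.

## A Proofs of the Results

Put $Z=\gamma P_\beta$ and $g(z)=\sum_h\mu_hz^h$. The definition of $u_t$ gives
$$U(z):=\sum_tu_tz^t=\frac1{1-zg(z)}=\frac1{(1-z)S(z)},\qquad g(z)U(z)=\sum_tu_{t+1}z^t.\tag{4}$$
Let $u_\infty=1/\sum_h(h+1)\mu_h$, which is zero if the sum diverges.

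### A.1 Proof of Thm. 3.2

For a function $f$ on states, define
$$v[f]=\sum_tu_tZ^tf,\qquad \bar v[f]=\sum_tu_{t+1}Z^tf.$$
Let $Lf$ be the unique solution $y$ of
$$y=v[f]+\gamma P_\pi(y-\bar v[f]).\tag{5}$$
The linear map $L$ does not depend on the rewards.

**Lemma A.1.** *Let $Q$ and $\pi$ be arbitrary. Put $e=Q-\mathcal H^\pi Q$, $V=\langle\pi,Q\rangle$, $\bar V=\sum_h\mu_h(\mathcal B^\beta)^hV$ and $f=\xi+\langle\pi_\beta,e\rangle$. Then*
$$V-V^\beta=v[f],\qquad \bar V-V^\beta=\bar v[f],\qquad V^\pi-V^\beta=Lf-(I-\gamma P_\pi)^{-1}\langle\pi,e\rangle.$$

*Proof.* Eq. (2) says $Q=r+\gamma T\bar V+e$. Averaging over $\pi_\beta$ and over $\pi$ gives
$$V=\mathcal B^\beta\bar V+f,\qquad V=\mathcal B^\pi\bar V+\langle\pi,e\rangle.$$
Since $\bar V-V^\beta=g(Z)(V-V^\beta)$, the first identity becomes $(I-Zg(Z))(V-V^\beta)=f$. Eq. (4) yields the first two claims.

Subtracting the second identity from $V^\pi=\mathcal B^\pi V^\pi$ gives $V^\pi-V=\gamma P_\pi(V^\pi-\bar V)-\langle\pi,e\rangle$. Thus $V^\pi-V^\beta$ solves Eq. (5) with the additional term $-\langle\pi,e\rangle$. ∎

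**Lemma A.2.** *If all $w_t\ge0$, $\pi$ lies in the trust region, and $f\ge0$, then $Lf\ge\sum_tw_tZ^tf$.*

*Proof.* We have $0\le w_t\le1$, so $y=\sum_tw_tZ^tf$ converges. For $F\ge0$, the constraint gives $\gamma P_\pi F\ge\ell ZF$, and also $\gamma P_\pi F\le cZF$ when $c<\infty$. When $c=\infty$, the second case of Eq. (3) never occurs. Taking $F=Z^tf$, we get in either case
$$(w_t-u_{t+1})\,\gamma P_\pi Z^tf\ge(w_{t+1}-u_{t+1})Z^{t+1}f.$$
Summing over $t$ and adding $v[f]$ gives $v[f]+\gamma P_\pi(y-\bar v[f])\ge y$. Hence $(I-\gamma P_\pi)(Lf-y)\ge0$, and so $Lf\ge y$. ∎

*Proof of Thm. 3.2.* By Lem. A.2, $L$ is a positive map. Since $v[1]-\gamma\bar v[1]=1$, Eq. (5) gives $L1=1/(1-\gamma)$. Thus each of the two terms involving $e$ in the last identity of Lem. A.1 is at most $\|e\|_\infty/(1-\gamma)$ in absolute value. Apply Lem. A.2 to $\xi$. ∎

### A.2 Proof of Thm. 3.1

A solution has $e=0$. It also has $\xi\ge0$, because $\pi_\beta$ is feasible. Sufficiency follows from Thm. 3.2.

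For necessity, let $N$ be the first index with $w_N<0$. Consider two actions, *continue* and *exit*, with behavior probabilities $b$ and $1-b$. For small $b$, the feasible values of $\pi(\text{continue})/b$ form an interval $[\ell,c_b]$. If $c<\infty$ then $c_b=c$. Otherwise $c_b\to\infty$ as $b\to0$.

This includes the balls. For each fixed ratio, including zero, the divergence tends to zero with $b$. Fix $b$ so small that $c_b>1$ and Eq. (3), with $c_b$ in place of $c$, still has $w_N<0$. We use that recursion below.

Say that an action *pays* $R\ge0$ if it has zero reward and enters an absorbing single-action state, whose reward makes the action worth $R$. Build states $x_0,\dots,x_N$ as follows.

- At $x_0$, continue pays $B=(\gamma b)^{-N}$ and exit pays $B-1$.
- At $x_t$ with $t\ge1$, continue moves to $x_{t-1}$ with zero reward, and exit pays $Q(x_t,\text{continue})-G_t$.

Here $G_t=-\theta$ if $w_{t-1}\ge u_t$ and $G_t=\theta$ otherwise, where $0<\theta\le1$. The definition is not circular, because $Q(x_t,\text{continue})=\gamma\bar V(x_{t-1})$ depends only on the part already built. The payoffs are nonnegative by induction, since
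$$\gamma\bar V(x_{t-1})\ge\gamma V^\beta(x_{t-1})\ge(\gamma b)^tB\ge1.$$

Put $G_0=1$. The action gap at $x_t$ is $G_t\ne0$, so the actor is unique. Its ratio $\kappa_t=\pi(\text{continue}|x_t)/b$ equals $\ell$ when $G_t<0$ and $c_b$ when $G_t>0$. In particular $\pi$, and hence $L$, does not depend on $\theta$. Moreover $\xi(x_t)=b(\kappa_t-1)G_t$, so
$$\xi=b(c_b-1)\mathbf 1_{x_0}+O(\theta).$$

For $f=\mathbf 1_{x_0}$ we have $v[f](x_t)=u_t(\gamma b)^t$ and $\bar v[f](x_t)=u_{t+1}(\gamma b)^t$. The function $y=Lf$ vanishes on absorbing states, $y(x_0)=1$, and Eq. (5) reads
$$y(x_t)=u_t(\gamma b)^t+\gamma b\kappa_t\big(y(x_{t-1})-u_t(\gamma b)^{t-1}\big).$$
By Eq. (3), $y(x_t)=w_t(\gamma b)^t$. Lem. A.1 gives
$$V^\pi(x_N)-V^\beta(x_N)=b(c_b-1)(\gamma b)^Nw_N+O(\theta),$$
which is negative for small $\theta$. Finally, scale the rewards into $[0,R_{\max}]$. ∎

If $\mu$ is supported on $\{0,\dots,H\}$, we may insert $H$ single-action states with zero reward before each absorbing state. Any backup that contains a nonzero reward then contains no choice of action, so its importance weights equal one. The same device applies in Appx. A.3. This proves the first claim of Remark 3. The other claims follow by bounding the changed terms of Eq. (2).

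### A.3 Proof of Thm. 3.3

We turn the preceding chain into a biased coin and take a majority vote.

**The coin.** The chain construction also works at $\gamma=1$, with payoffs as terminal values. Indeed, the differences in Lem. A.1 vanish on terminal states, and the transition operators are nilpotent on such functions.

At $\gamma=1$, an increasing affine change of the payoffs preserves the actor. We may therefore assume that all payoffs lie in $[1/3,2/3]$ and that
$$\Xi:=\sum_{t=0}^Nb^{N-t}\xi(x_t)\le1/4.$$
Let $Q^\circ$ be the critic of this chain. Let $p_\pi<p_\beta$ be the expected payoffs of the two policies from $x_N$, and put $\hat p=p_\beta+u_\infty\Xi\in(0,1)$.

**The MDP.** Put $p=(p_\pi+p_\beta)/2$. Choose $M$ so that each of the events $\mathrm{Bin}(M,p_\pi)\le Mp$ and $\mathrm{Bin}(M,p_\beta)>Mp$ has probability at least $1-\eta/4$. We may assume $\eta<1$. Choose $0<\phi_0<\dots<\phi_M<1$ with $\phi_k\le\eta/2$ for $k\le Mp$ and $\phi_k\ge1-\eta/2$ otherwise.

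For $0\le k\le i<M$, create a single-action state $o_{i,k}$ and a copy of the chain. The state $o_{i,k}$ moves to $x_N$ in its copy with probability $\sigma=\sqrt{1-\gamma}$, and otherwise stays. In that copy, replace a payoff $R$ by a transition to $o_{i+1,k+1}$ with probability $R$ and to $o_{i+1,k}$ otherwise.

The states $o_{M,k}$ are absorbing with reward $\phi_kR_{\max}$. All other rewards are zero, and the initial state is $o_{0,0}$. Measure values in units of $V_{\max}$, so that they lie in $[0,1]$.

**The critic as $\gamma\to1$.** Define $W_{M,k}=\phi_k$ and
$$W_{i,k}=\hat pW_{i+1,k+1}+(1-\hat p)W_{i+1,k}.$$
These numbers increase strictly in $k$. We prove $V(o_{i,k})\to W_{i,k}$ by backward induction on $i$. The case $i=M$ is immediate.

Write $W_+=W_{i+1,k+1}$ and $W_-=W_{i+1,k}$. A path of fixed length started in $o_{i+1,j}$ stays there with probability tending to one, and collects vanishing normalized reward. Hence $(\mathcal B^\beta)^hV(o_{i+1,j})\to W_{i+1,j}$ for each $h$. Dominated convergence in $h$, applied successively at $x_0,\dots,x_N$, shows that on copy $(i,k)$,
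$$Q\to W_-+(W_+-W_-)Q^\circ.\tag{6}$$
All limiting gaps are nonzero. For $\gamma$ near one, the actor on this copy is therefore the actor of the original chain.

Each chain state $x$ is visited at most once, say at time $\tau_x$, and $\xi$ vanishes at all other states. For a start $o=o_{i,k}$, Lem. A.1 gives
$$V(o)=V^\beta(o)+\sum_x\xi(x)\,\mathbb E_{\pi_\beta}\big[\gamma^{\tau_x}u_{\tau_x};\ \tau_x<\infty\big].$$
Given the route to $x$, the time $\tau_x$ is a constant plus between one and $M$ independent geometric variables of mean $1/\sigma$. Thus $\tau_x\to\infty$ and $\gamma^{\tau_x}\to1$ in probability. Also, $\tau_x$ is asymptotically uniform modulo any fixed integer.

Let $d=\gcd\{h+1:\mu_h>0\}$. The renewal theorem [15] states that $u_{dn}\to du_\infty$, and $u_t=0$ when $d\nmid t$. Consequently
$$V(o)=V^\beta(o)+u_\infty\sum_x\xi(x)\Pr\nolimits_{\pi_\beta}(\tau_x<\infty)+o(1).$$
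The same formula holds at the two successors of $o_{i,k}$, which $\pi_\beta$ reaches with probabilities $p_\beta$ and $1-p_\beta$. By Eq. (6), the copy $(i,k)$ itself contributes $u_\infty\Xi(W_+-W_-)+o(1)$. Hence
$$V(o_{i,k})\to p_\beta W_++(1-p_\beta)W_-+u_\infty\Xi(W_+-W_-)=W_{i,k},$$
which completes the induction.

**The returns.** For $\gamma$ near one, the final index $k$ has law $\mathrm{Bin}(M,p_\pi)$ under $\pi$ and law $\mathrm{Bin}(M,p_\beta)$ under $\pi_\beta$. The expected absorption time is $O(1/\sigma)$, so discounting before absorption vanishes in the limit. Therefore $J(\pi)\le3\eta/4$ and $\liminf J(\pi_\beta)\ge(1-\eta/2)(1-\eta/4)>1-\eta$. ∎

### A.4 Proofs of Cor. 4.1 and Thm. 4.2

Define $m_0=1$, $m_t=\ell m_{t-1}+(1-\ell)u_t$ and $d_t=m_t-u_{t+1}$. Then
$$d_t=\sum_{i=0}^t\ell^{t-i}(u_i-u_{i+1}),\qquad \sum_td_tz^t=\frac{1-1/S(z)}{z(1-\ell z)}.\tag{7}$$

**Lemma A.3.** *If all $d_t\ge0$, then $\mu$ is safe for every band with floor at least $\ell$. When $c=\infty$, safety at floor $\ell$ also implies that all $d_t\ge0$.*

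*Proof.* If all $d_t\ge0$, then $w_t=m_t\ge0$ for the band $(\ell,\infty)$. Thm. 3.2 applies to every policy in this band with $\xi\ge0$, so it covers all narrower bands. If $c=\infty$ and $d_t$ is the first negative term, then $w_{t+1}=-\infty$. ∎

*Proof of Cor. 4.1.* At $\ell=0$ we have $d_t=u_t-u_{t+1}$, which gives the criterion. When it holds, $w_t=u_t\ge u_{t+1}$. Thm. 3.2 and Lem. A.1 then give $V^\pi\ge\bar V$, so $Q^\pi\ge r+\gamma T\bar V=Q$.

Kaluza's theorem [16] states that if $S_0=1$, $S_k>0$ and $S_k^2\le S_{k-1}S_{k+1}$, then every nonconstant coefficient of $1/S$ is nonpositive. A mixture of geometric distributions has $S_k=\mathbb E\lambda^k$. This satisfies the hypotheses by Cauchy–Schwarz, except in the trivial case $\mu_0=1$. Apply Eq. (7). ∎

*Proof of Thm. 4.2.* The moduli of the $H$ roots of $S$ have product $1/\mu_H$. Hence $\lambda_\mu\ge\mu_H^{1/H}$.

Suppose $\mu$ is safe. Eq. (3) gives
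$$w_{t-1}-w_t\ge\min(1-\ell,\,c-1)\,|w_{t-1}-u_t|.$$
Since $w_t$ is nonincreasing and nonnegative, $w_t$ and $u_t$ converge to a common limit. By Abel's theorem and Eq. (4), that limit is $1/S(1)=u_\infty$. Eq. (3) also gives $w_t\le\ell w_{t-1}+(1-\ell)u_t$. Therefore
$$m_t\ge w_t\ge u_\infty.\tag{8}$$

It follows that the rational function
$$Y(z)=\sum_t(m_t-u_\infty)z^t=\frac{\ell+(1-\ell)U(z)}{1-\ell z}-\frac{u_\infty}{1-z}$$
has nonnegative coefficients. Its pole at $z=1$ cancels. Every root of $S$ is a pole, so its radius of convergence is at most $1/\lambda_\mu$.

Pringsheim's theorem [17, Thm. IV.6] states that a series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. As $S$ has no positive root, that point must be $1/\ell$. Thus $\ell\ge\lambda_\mu$.

For the truncated geometric distribution, $S(z)=(1-(\lambda z)^{H+1})/(1-\lambda z)$. Eq. (7) at $\ell=\lambda$ becomes
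$$\sum_td_tz^t=\lambda\,\frac{1+\lambda z+\dots+(\lambda z)^{H-1}}{1-(\lambda z)^{H+1}}.$$
All coefficients are nonnegative, so Lem. A.3 proves sufficiency. ∎

### A.5 Proof of Thm. 4.3

Write $K=H+1$ and $\bar\alpha=1-\alpha$. In this subsection $\pi$ is the number, $K$ is large, and constants depend only on $\alpha$. The reciprocals of the poles of $U$ are the roots of
$$\zeta^H(\zeta-\bar\alpha)=\alpha.\tag{9}$$
Apart from $\zeta=1$, they lie in the open unit disc, since $|\zeta|\ge1$ and $\zeta\neq1$ imply $|\zeta-\bar\alpha|>\alpha$. Every root satisfies $|\zeta|^H\ge\alpha/2$, and hence $|\zeta|\ge1-\alpha/2$.

**Lemma A.4.** *The roots can be labeled by distinct integers $j$, including $0$ and $\pm1$, as $\zeta_j=e^{-x_j+i\theta_j}$ with $|\theta_j|\le\pi$, so that $\zeta_0=1$ and:*

1. *$\theta_j=(2\pi j/K)(1+O(1/K))$, uniformly in $j$;*
2. *$x_1=x_{-1}\sim2\pi^2\bar\alpha/(\alpha^2K^3)$;*
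3. *$x_j-x_1\ge C_1j^2/K^3$ for $|j|\ge2$, with $C_1>0$.*

*Proof.* On the half-plane $\operatorname{Re}s\ge\log(1-\alpha/2)$, the function
$$\psi(s)=\operatorname{Log}(1-\bar\alpha e^{-s})-\log\alpha$$
is bounded and Lipschitz, and $\psi(0)=0$. The number $e^s$ solves Eq. (9) exactly when $s=(2\pi ij-\psi(s))/K$ for some integer $j$.

For each $j$, the right side is a contraction of the half-plane into itself. Its unique fixed point satisfies $s_j=2\pi ij/K+O(|j|/K^2)$. Label each root by the integer belonging to its principal logarithm. The labels $0,\pm1$ occur, $s_{-1}=\overline{s_1}$, and claim 1 follows.

Taking squared moduli in Eq. (9) gives
$$\alpha^2e^{2Hx_j}=(e^{-x_j}-\bar\alpha)^2+4\bar\alpha e^{-x_j}\sin^2(\theta_j/2).$$
Here $0\le Hx_j\le\log(2/\alpha)$ and $(e^{-x_j}-\bar\alpha)^2=\alpha^2+O(x_j)$. Thus $Hx_j$ is bounded above and below by positive constant multiples of $\theta_j^2$. In particular, $x_j\ge C_2j^2/K^3$ with $C_2>0$.

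For each fixed $j\ne0$, the same equation gives $x_j\sim\bar\alpha\theta_j^2/(2\alpha^2H)$. This proves claim 2 and shows $x_j\sim j^2x_1$. Use this last relation for bounded $|j|$ and the lower bound for the remaining $j$. We obtain $x_j\ge2x_1$ for all $|j|\ge2$, so claim 3 holds with $C_1=C_2/2$. ∎

*Proof of Thm. 4.3.* Lem. A.4 gives $\lambda_\mu=e^{-x_1}$ and the asymptotic formula. Necessity is Thm. 4.2. By Lem. A.3, it remains to prove $d_t\ge0$ at $\ell=\lambda_\mu$.

Let $F(z)=\bar\alpha z+\alpha z^K$. At $z=1/\zeta_j$ we have $zF'(z)=K-H\bar\alpha/\zeta_j$, whose modulus is at least a positive constant times $K$. The $K$ poles of $U=1/(1-F)$ are therefore simple, and
$$u_n=\sum_jA_j\zeta_j^n,\qquad A_j=\frac1{K-H\bar\alpha/\zeta_j}=O(1/K),\qquad A_0=u_\infty,\qquad\sum_jA_j=1.$$
Substituting in Eq. (7) gives
$$d_t=\sum_{j\ne0}A_j\frac{1-\zeta_j}{\ell-\zeta_j}\big(\ell^{t+1}-\zeta_j^{t+1}\big).$$
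By Lem. A.4, $1/|\ell-\zeta_j|=O(K)$ and $1-\ell=O(K^{-3})$. Each fraction is thus $1+O(K^{-2})$. Since $|\zeta_j|\le\ell$ for $j\ne0$ and $\sum_j|A_j|=O(1)$, we have, uniformly in $t$,
$$d_t=\ell^{t+1}\big(1-u_\infty+O(K^{-2})\big)-(u_{t+1}-u_\infty).\tag{10}$$

Define $q\in(0,1)$ by $q^2=\max(\bar\alpha,\alpha+\bar\alpha^2)$. We claim that $u_n-u_\infty\le q\ell^n$ for all $n\ge1$.

First, $u_n=\bar\alpha^n$ for $1\le n<K$, and $u_K=\alpha+\bar\alpha^K$. Each later term is a convex combination of earlier terms with positive index. Hence $u_n\le q^2$ for all $n\ge1$, which proves the claim whenever $\ell^n\ge q$.

If $\ell^n<q$, then $n\ge C_3K^3$ for a constant $C_3>0$. Lem. A.4 gives
$$|u_n-u_\infty|\le O(1/K)\,\ell^n\Big(2+\sum_{|j|\ge2}e^{-C_1C_3j^2}\Big)\le q\ell^n.$$
This proves the claim. Eq. (10) now yields $d_t\ge\ell^{t+1}(1-q-O(1/K))>0$. ∎

### A.6 Proofs of Prop. 5.1 and Cor. 5.2

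*Proof of Prop. 5.1.* The initial state $s$ has two actions. *Wait* returns to $s$, and *go* starts a path through states $y_1,\dots,y_H$. Only $y_H$ on this path has a choice. Each of its two actions leads through $H$ single-action states to an absorbing state. The two absorbing rewards are $R_{\max}$ and $(1-2\Delta)R_{\max}$, and all other rewards are zero.

As in Appx. A.2, the importance weights have no effect. After $y_H$ the critic is exact. With $X=\gamma^{H+1}V_{\max}$, this gives $V(y_H)=X$ and $V^\beta(y_H)=(1-\Delta)X$.

Write $V(y_j)=\gamma^{H-j}Xq_j$ and $G:=Q(s,\text{go})=\gamma^HXq_0$. A data backup from $(s,\text{go})$, or from $y_j$ with $j<H$, passes through $y_H$ under the behavior policy. Thus, for some weights $a_j\ge\alpha_0$,
$$q_H=1,\qquad q_j=a_j(1-\Delta)+(1-a_j)q_{j+1}.$$
It follows that $1-\Delta\le q_0\le\dots\le q_H$ and $q_0\le1-\alpha_0\Delta$. Consequently $V\ge G>0$ at $s$ and at every $y_j$, while $V(y_H)\ge G(1+\alpha_0\Delta)$.

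A data backup from $(s,\text{wait})$ ends at $y_H$ with probability $1/2$, and otherwise at $s$ or another $y_j$. Its value is at least $\gamma^{H+1}G(1+\alpha_0\Delta/2)$. The one-step backup is at least $\gamma G$. Therefore
$$Q(s,\text{wait})\ge\gamma^{H+1}G(1+\alpha_0^2\Delta/2)=(2-\gamma^{H+1})G>G.$$
The greedy actor waits forever and earns zero. Solving $V^\beta(s)=\frac\gamma2V^\beta(s)+\frac12\gamma^H(1-\Delta)X$ gives the stated behavior return. ∎

*Proof of Cor. 5.2.* The operator with model backups preserves $[0,V_{\max}]$, so its fixed point lies in that range. By Remark 3, its residual for Eq. (2) is at most $(1-\lambda)\gamma\epsilon_mV_{\max}$. Thm. 4.2 and Eq. (8) give
$$w_t\ge u_\infty=\frac{1-\lambda}{1-\lambda^{H+1}}\ge1-\lambda.$$
Apply Thm. 3.2 and average over the initial state. ∎
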